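\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\title{On robust stopping times for change detection:\\ a short proof and a corrected delay bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\e}{{\rm e}}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the density of independent observations switches from $p_0$ to $p_1$ at an unknown time $\theta$. Golubev and Safarian proposed a CUSUM rule with a slowly growing threshold, whose false alarm probability is at most $\alpha$ for every $\theta$ and whose average delay is of order $\log(\theta/\alpha)$. We give a short, self-contained analysis of this rule. Their false alarm inequality follows from one induction along the CUSUM recursion, without martingales, regeneration times or numerical computation. The delay is bounded by expanding a square at a bounded stopping time. The delay inequality in their main theorem neglects the overshoot and is false as printed. We prove it with an explicit additive correction, and show that the coefficient of this correction cannot be reduced.
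\end{abstract}

\section{Introduction}

Let $p_0\ne p_1$ be two known probability densities. Under $\PP_\theta$, the observations $X_1,X_2,\ldots$ are independent, and $X_k$ has density $p_0$ for $k<\theta$ and $p_1$ for $k\ge\theta$. Under $\PP_\infty$ no change occurs. A stopping time $\tau$ is judged by
\begin{itemize}
\item its \textit{false alarm probability} $\alpha(\theta;\tau)=\PP_\theta\{\tau<\theta\}$;
\item its \textit{average detection delay} $\Delta(\theta;\tau)=\EE_\theta(\tau-\theta)_+$.
\end{itemize}
The problem studied by Golubev and Safarian \cite{GS} is to make the delay small under the constraint
\begin{equation}\label{problem}
\alpha(\theta;\tau)\le\alpha\quad\text{for all }\theta\ge1,
\end{equation}
where $\alpha\in(0,1)$ is given. Throughout the paper,
\[
Z_k=\log\frac{p_1(X_k)}{p_0(X_k)},\qquad
\mu_1=\EE_1Z_1\in(0,\infty),\qquad
\sigma_1^2=\EE_1(Z_1-\mu_1)^2\in[0,\infty].
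\]
Before the change, we need only the inequality $\EE_\infty\e^{Z_k}\le1$.

Two classical approaches lie behind the rule of \cite{GS}. The first provides its benchmark and the second its statistic.

\subsection{The Bayes approach}

If $\theta$ has a geometric a priori law with mean $1/\gamma$, it is optimal to stop when the a posteriori probability of a change reaches a fixed level \cite{Shir}. The benchmark in \cite{GS} is the delay of this rule, whose leading term is
\begin{equation}\label{bayes}
\frac1{\mu_1}\log\frac1{\alpha\gamma},\qquad \alpha,\gamma\to0.
\end{equation}
The Bayes rule requires $\gamma$ to be known, and it controls false alarms only on average over $\theta$.

\subsection{The hypothesis testing approach}

Page's CUSUM statistic \cite{Page} is
\begin{equation}\label{cusum}
M_k=\max_{1\le j\le k}(Z_j+\dots+Z_k)=(M_{k-1})_++Z_k,\qquad M_0=0.
\end{equation}
It eventually crosses any constant threshold, so \eqref{problem} calls for a growing one. The following lemma covers arbitrary thresholds.

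\begin{lemma}\label{product}
For any $c_1,c_2,\ldots\in(0,\infty]$,
\[
\PP_\infty\{M_k<c_k\text{ for all }k\ge1\}\ge\prod_{k=1}^\infty(1-\e^{-c_k}).
\]
In particular, $\PP_\infty\{M_k\ge y\}\le\e^{-y}$ for all $k$ and all real $y$.
\end{lemma}

In \cite{GS}, such a product is obtained for increasing thresholds by stopping an exponential martingale, cutting the path of $M_k$ at regeneration times, and comparing the excursion maxima with independent exponential variables. Huang and Veeravalli \cite{HV} treat logarithmic thresholds by a maximal inequality and a union bound. That argument gives the sum $\sum_k\e^{-c_k}$, which is not enough for Theorem \ref{tail} below. One can also deduce the product from the classical bound for a single $M_k$ and the theory of associated random variables \cite{EPW}.

We prove the lemma directly from \eqref{cusum}. The proof is Kingman's induction for waiting times \cite{King} with a conditioning step inserted. The fact that conditioning on survival lowers a monotone Markov chain goes back to Pollak and Siegmund \cite{PS}. For a constant threshold, the conditional tail bound in our induction was derived from this fact by Warner and Fellouris \cite[proof of Corollary 1.1]{WF}.

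\section{Robust stopping times}

We first recall the construction in \cite{GS}. Fix an integer $m\ge1$ and $\epsilon\in(0,1]$; both are omitted from the notation. For $x\ge1$, put $\Phi_0(x)=x$, $\Phi_j(x)=1+\log\Phi_{j-1}(x)$, and
\begin{align*}
b(x)&=-\log\biggl[\frac1{\epsilon\Phi_m^\epsilon(x)}-\frac1{\epsilon\Phi_m^\epsilon(x+1)}\biggr],\\
\beta(x)&=\log x+\sum_{j=1}^m\log\Phi_j(x)+\epsilon\log\Phi_m(x).
\end{align*}
The derivative of $-\Phi_m^{-\epsilon}/\epsilon$ is $\e^{-\beta}$, and $\Phi_m(1)=1$. Therefore
\begin{equation}\label{integral}
\e^{-b(x)}=\int_0^1\e^{-\beta(x+v)}\,dv,\qquad \sum_{k=1}^\infty\e^{-b(k)}=\frac1\epsilon.
\end{equation}
Each term of $\beta$ is a composition of increasing concave functions, so $\beta$ is increasing and concave. By \eqref{integral} and H\"older's inequality, so is $b$. Moreover, $\beta'(x)\le(m+2)/x$, and $b'(x)$ obeys the same bound because it is an average of $\beta'$ over $[x,x+1]$.

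Let
\[
\zeta=\max_{k\ge1}\{M_k-b(k)\}.
\]
The maximum exists $\PP_\infty$-a.s., since $M_k-b(k)\to-\infty$ by Lemma \ref{product}, \eqref{integral} and the Borel--Cantelli lemma. Our first theorem contains Theorem 2.1 of \cite{GS}, which is stated for $x$ above approximately $0.11$.

\begin{thm}\label{tail}
For every $x\ge0$,
\[
\PP_\infty\{\zeta\ge x\}\le\min\Bigl\{1-\exp\bigl[-\e^{-x}(\epsilon^{-1}+\e^{-x})\bigr],\ \epsilon^{-1}\e^{-x}\Bigr\}.
\]
\end{thm}

Call $t$ \textit{admissible} if $\PP_\infty\{\zeta\ge t\}\le\alpha$. For example, $\log[1/(\alpha\epsilon)]$ is admissible. The choice in \cite{GS} is the least admissible value $t^\alpha$. If there is no least value, which can happen when $\zeta$ has atoms, we let $t^\alpha$ be any admissible value within $1$ of the infimum. The main theorem concerns the stopping time
\[
\widetilde\tau=\min\{k\ge1:\ M_k\ge b(k)+t\}.
\]

\begin{thm}\label{main}
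Let $t$ be admissible and $\theta\ge1$. Then
\[
\alpha(\theta;\widetilde\tau)\le\alpha.
\]
Furthermore, if $d\ge0$ satisfies
\begin{equation}\label{root}
\mu_1d\ge b(\theta+d)+t\quad\text{and}\quad\lambda\stackrel{\rm def}{=}\mu_1-b'(\theta+d)>0,
\end{equation}
then
\begin{equation}\label{delay}
\Delta(\theta;\widetilde\tau)\le d+\frac{\sigma_1^2}{\lambda^2}.
\end{equation}
\end{thm}

Whenever the threshold $b(\theta)+t$ is positive, the equation $\mu_1d=b(\theta+d)+t$ has a unique positive root $d(\theta)$. This root satisfies \eqref{root}, because concavity gives $\lambda d(\theta)\ge b(\theta)+t$. The last term in \eqref{delay} tends to the constant $\sigma_1^2/\mu_1^2$ as $\theta+d\to\infty$.

Theorem 2.2 of \cite{GS} asserts that $\Delta(\theta;\widetilde\tau)\le d(\theta)$, without this term. Its proof applies Wald's identity as though the random walk stopped exactly on the boundary. Proposition \ref{examples} below shows that the assertion itself is false, and that the coefficient $1$ of $\sigma_1^2/\lambda^2$ is the best possible.

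From \cite{GS} we retain the replacement of $b$ by a tangent line. The missing step is an inequality of Lorden \cite{Lor}, which we prove in full as Lemma \ref{passage}. We use his idea of averaging a subadditivity relation. In place of his computation of the area under the overshoot curve, we expand a square.

The asymptotic bound of \cite{GS} needs no overshoot term, because the quantile $t^\alpha$ is small enough to absorb it.

\begin{thm}\label{asymp}
Let $\sigma_1<\infty$ and $t=t^\alpha$. There is $\alpha_0>0$ such that for all $\alpha\le\alpha_0$ and $\theta\ge1$, with $T=\max\{\theta,\log(1/\alpha)\}$,
\begin{equation}\label{expansion}
\Delta(\theta;\widetilde\tau)\le\frac1{\mu_1}\biggl\{\log\frac T\alpha+\sum_{j=1}^m\log\Phi_j(T)+\epsilon\log\Phi_m(T)+\log\frac1\epsilon\biggr\}.
\end{equation}
\end{thm}

For $\theta\ge\log(1/\alpha)$, this is the bound of Theorem 2.3 in \cite{GS} without its $o(1)$ term. That theorem is stated with $\theta$ in place of $T$ throughout, which is not possible by Proposition \ref{examples}. It also lists no variance condition. For $\sigma_1=\infty$ we obtain only the following first-order bound.

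\medskip\noindent
\textbf{Remark.} The proof of \eqref{delay} still works when the post-change $Z_k$ are replaced by $\min\{Z_k,a\}$. These have finite variance, since $\EE_1\e^{-Z_1}\le1$. Given $\eta>0$, choose $a$ with $(1+\eta)\EE_1\min\{Z_1,a\}>\mu_1$. As $b'\to0$, the number $(1+\eta)d(\theta)$ satisfies \eqref{root} for the truncated mean once $d(\theta)$ is large. Hence $\Delta(\theta;\widetilde\tau)\le(1+o(1))d(\theta)$ as $d(\theta)\to\infty$, with no variance condition.

\medskip
Robustness with respect to the a priori law follows by averaging. If $\theta$ is geometric with mean $1/\gamma$, then Theorem \ref{asymp} and the concavity of $\beta$ give
\[
\EE\Delta(\theta;\widetilde\tau)\le\frac1{\mu_1}\biggl\{\log\frac1{\alpha\epsilon}+\beta\Bigl(\frac1\gamma+\log\frac1\alpha\Bigr)\biggr\}
=\frac{1+o(1)}{\mu_1}\log\frac1{\alpha\gamma}
\]
as $\alpha,\gamma\to0$, in agreement with \eqref{bayes}.

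The last statement justifies the two corrections. It is not used in the proofs of the theorems.

\begin{prop}\label{examples}
Let $t=t^\alpha$.

{\rm(a)} For any $\alpha,q\in(0,1)$, there are a change time $\theta$ and a sequence of pairs $(p_0,p_1)$ along which
\[
d(\theta)\to0,\qquad\frac{\sigma_1^2}{\lambda^2}\to\frac{1-q}q,\qquad
\liminf\Delta(\theta;\widetilde\tau)\ge(1-\alpha)\frac{1-q}q.
\]

{\rm(b)} There is a pair $(p_0,p_1)$ with $\sigma_1=0$ for which \eqref{expansion}, with $\theta$ in place of $T$, fails by an unbounded amount when $\alpha\to0$ and $\theta\to\infty$ sufficiently slowly.
\end{prop}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{product}]
Call the law of a random variable $\xi<\infty$ \textit{light} if $\PP\{\xi\ge y\}\le\e^{-y}$ for all real $y$. Three operations preserve this property:
\begin{itemize}
\item[(i)] conditioning on $\xi<c$ with $c>0$, since $\PP\{\xi<y\mid\xi<c\}\ge\PP\{\xi<y\}$;
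\item[(ii)] taking the positive part, since the bound is trivial for $y\le0$;
\item[(iii)] adding an independent $Z$ with $\EE\e^Z\le1$, since $\PP\{\xi\ge y-Z\}\le\EE\e^{Z-y}\le\e^{-y}$.
\end{itemize}
Let $A_k=\{M_1<c_1,\ldots,M_k<c_k\}$, with $A_0$ the sure event. The law of $M_1=0+Z_1$ is light. By \eqref{cusum}, operations (i)--(iii) turn the law of $M_k$ given $A_{k-1}$ into the law of $M_{k+1}$ given $A_k$. So all these laws are light, and $\PP_\infty(A_k\mid A_{k-1})\ge1-\e^{-c_k}$. Multiply over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Put $v_k=\e^{-x-b(k)}$. Since $\e^{-\beta(u)}\le1/[u(1+\log u)]$, formula \eqref{integral} and the Cauchy--Schwarz inequality give
\[
v_k\le\log(1+\log2)<\frac35,\qquad
\sum_kv_k=\frac{\e^{-x}}\epsilon,\qquad
\sum_kv_k^2\le\e^{-2x}\int_1^\infty\frac{du}{u^2}=\e^{-2x}.
\]
By Lemma \ref{product}, $\PP_\infty\{\zeta<x\}\ge\prod_k(1-v_k)$. This product is at least $1-\sum_kv_k$. It is also at least $\exp\{-\sum_k(v_k+v_k^2)\}$, because for $0\le v\le3/5$
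\[
-\log(1-v)\le v+\frac{v^2}2+\frac{v^3}{3(1-v)}\le v+v^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{passage}
Let $W_0=0$ and $W_n=Y_1+\dots+Y_n$, where the $Y_i$ are i.i.d.\ with mean $\lambda>0$ and second moment $\nu<\infty$. For every $h\ge0$,
\[
\EE\min\{n:W_n>h\}\le\frac h\lambda+\frac\nu{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Fix an integer $K\ge1$. For $0\le x\le h$, let $N(x)$ be the first $n$ such that $W_n>x$ or $n=K$. Write $N=N(h)$ and $u=\EE N\ge1$.

A walk that passes $x$ and then gains more than $h-x$ has passed $h$. Restarting at $N(x)$ therefore gives $u\le\EE N(x)+\EE N(h-x)$. Integrate over $x$, noting that $n<N(x)$ implies $n<N$ and $W_n\le x$:
\[
hu\le2\,\EE\int_0^hN(x)\,dx\le2\,\EE\sum_{n=0}^{N-1}(h-W_n).
\]
The variable $Y_{n+1}$ is independent of the pair $(W_n,\mathbf 1\{n<N\})$. Summing the increments of $W_n$ and of $(h-W_n)^2$ over $n<N$, we thus get $\EE W_N=\lambda u$ and
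\[
(h-\lambda u)^2\le\EE(h-W_N)^2
=h^2-2\lambda\,\EE\sum_{n=0}^{N-1}(h-W_n)+\nu u
\le h^2-\lambda hu+\nu u.
\]
Hence $\lambda^2u\le\lambda h+\nu$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The event $\{\widetilde\tau<\theta\}$ depends only on observations before the change. Hence
\[
\alpha(\theta;\widetilde\tau)=\PP_\infty\{\widetilde\tau<\theta\}\le\PP_\infty\{\zeta\ge t\}\le\alpha.
\]
For the delay, we may assume $\sigma_1<\infty$. Put $s=b'(\theta+d)$ and $Y_n=Z_{\theta+n-1}-s$. Under $\PP_\theta$, the $Y_n$ are i.i.d.\ with mean $\lambda$ and second moment $\sigma_1^2+\lambda^2$. If $W_n>\lambda d$, then by \eqref{cusum} and \eqref{root}
\[
M_{\theta+n-1}\ge W_n+sn>\mu_1d+s(n-d)\ge b(\theta+d)+s(n-d)+t.
\]
Since $b$ is concave and increasing, the right side is at least $b(\theta+n-1)+t$, and so $(\widetilde\tau-\theta)_+\le n-1$. Lemma \ref{passage} with $h=\lambda d$ now yields
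\[
\Delta(\theta;\widetilde\tau)\le d+\frac{\sigma_1^2+\lambda^2}{\lambda^2}-1=d+\frac{\sigma_1^2}{\lambda^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{asymp}]
We have
\[
\e^x\PP_\infty\{\zeta\ge x\}\le\sum_{k=1}^\infty\e^x\PP_\infty\{M_k\ge x+b(k)\}.
\]
The $k$th term is at most $\e^{-b(k)}$ by Lemma \ref{product}. It tends to $0$ as $x\to\infty$, because $\EE_\infty\e^{M_k}\le k<\infty$. By dominated convergence, $\PP_\infty\{\zeta\ge x\}=o(\e^{-x})$. With $L=\log[1/(\alpha\epsilon)]$, it follows that $L-t^\alpha\to\infty$ as $\alpha\to0$.

Take
\[
d=\frac{L+\beta(T)}{\mu_1}-\frac{4\sigma_1^2}{\mu_1^2}.
\]
As $\alpha\to0$, we have $d\to\infty$ and $\theta+d=O(T)$, uniformly in $\theta$. The bounds on $b'$ and $\beta'$ then give $\lambda\ge\mu_1/2$ and
\[
b(\theta+d)\le\beta(\theta+d+1)\le\beta(T)+O(1).
\]
Since $L-t^\alpha\to\infty$, condition \eqref{root} holds for all $\theta$ once $\alpha$ is small. By \eqref{delay}, $\Delta(\theta;\widetilde\tau)\le[L+\beta(T)]/\mu_1$, which is \eqref{expansion}.
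\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
(a) Let $p_0$ be the standard normal density, let $p_1(x)=(1-q)p_0(x)+qp_0(x-a)$, and let $a\to\infty$. Then
\[
Z_k=\log\bigl(1-q+q\e^{aX_k-a^2/2}\bigr).
\]
The variables $M_k$, and hence $\zeta$, have no atoms, so the least admissible value exists. By the inequality $\zeta\ge Z_1-b(1)$ and Theorem \ref{tail},
\[
\log(1-q)-b(1)\le t^\alpha\le\log[1/(\alpha\epsilon)].
\]
Fix $\theta$ with $b(\theta)>b(1)-\log(1-q)$. For every $a$, the thresholds are then positive from time $\theta$ on.

The difference $Z_1-(aX_1-a^2/2)_+$ is bounded by a constant depending only on $q$. Consequently $\mu_1\sim qa^2/2$ and $\sigma_1^2\sim q(1-q)a^4/4$. As $t^\alpha$ and $b'$ are bounded, $d(\theta)\to0$ and $\sigma_1^2/\lambda^2\to(1-q)/q$.

Fix $n\ge1$. With probability at least $(1-\alpha)(1-q)^n$, there is no alarm before $\theta$ and $X_\theta,\ldots,X_{\theta+n-1}$ all come from the mixture component $p_0$. An observation from $p_0$ has $Z_k<0$ with probability tending to $1$. So on this event, up to probability $o(1)$, we have $M_k<0$ for all $1\le k<\theta+n$. Thus
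\[
\liminf\PP_\theta\{\widetilde\tau\ge\theta+n\}\ge(1-\alpha)(1-q)^n.
\]
Sum over $n$ and apply Fatou's lemma.

(b) Let $p_0$ and $p_1$ be uniform on $[0,1]$ and $[0,1/\e]$. Then $Z_k\in\{1,-\infty\}$, $\mu_1=1$, $\sigma_1=0$ and $\PP_\infty\{Z_k=1\}=1/\e$. Let $n$ be the least positive integer with $n\ge b(n)+t$. Since $M_k\le k$, we have $\widetilde\tau\ge n$ and $\Delta(\theta;\widetilde\tau)\ge n-\theta$. It therefore suffices to show that $n-\log(1/\alpha)\to\infty$ as $\alpha\to0$.

An initial run of $n$ ones raises an alarm, so $\e^{-n}\le\alpha$ and $n\to\infty$. Fix $J$. For $j\le J$, the threshold at time $2jn$ is at most $n+\log(2j)+o(1)$. For large $n$, it is reached by a run of $\lceil n+\log(2j)+1\rceil\le2n$ ones ending at that time. These $J$ runs involve disjoint sets of observations, so
\[
-\log(1-\alpha)\ge\e^{-n-2}\sum_{j=1}^J\frac1{2j}.
\]
Since $J$ is arbitrary, $\alpha\e^n\to\infty$.
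\end{proof}

\end{document}
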